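# Sharp rates of convergence to the diffusion associated with Fréchet means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le proved that the rescaled path of the sample Fréchet means of i.i.d. random variables on a Riemannian manifold converges weakly to a linear image of Brownian motion. We determine the speed of this convergence and find that it depends on the shape of the cut locus. For a smooth positive density with a unique nondegenerate mean, and up to logarithmic factors, the Prokhorov distance is of order $n^{-1/2}$ on spheres and $n^{-5/12}$ on real projective spaces of dimension at least two, and of order $n^{-3/8}$ on flat tori. These rates follow from upper and lower bounds on general complete manifolds. In particular, positive density on a regular piece of cut locus of codimension one limits the exponent to $5/12$, and this exponent is attained when the cut loci of the observations lie in general position.

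## 1. Introduction

Directions, axes, rotations and shapes are observations with values in a manifold, and their standard measure of location is the Fréchet mean. When such data arrive one at a time, the object of interest is the whole path of successive sample means.

Let $X_1,X_2,\dots$ be i.i.d. on a Riemannian manifold $\mathbf M$ with distance $\rho$. A Fréchet mean $\mu$ minimises
$$F(x)=\tfrac12\mathrm E[\rho(x,X_1)^2],$$
and a sample Fréchet mean $\mu_k$ minimises $\sum_{i\le k}\rho(x,X_i)^2$. Consistency goes back to [19], and central limit theorems were obtained in [2] and [10]. Later work has concentrated on the cut locus. Density on a cut locus of codimension one adds a term to the Hessian of $F$, on the circle [8] and on compact manifolds [9]. A degenerate Hessian leads to slower, non-Gaussian limits [6, 8]. Recently Nakabayashi [16] obtained a linear expansion on complete manifolds, with remainder $o_{\mathrm P}(1)$, from moment conditions and regularity of $F$. These results concern one sample size at a time.

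The path was studied by Le [13], who showed that
$$W^n_t=\frac{[nt]}{\sqrt n}\exp_\mu^{-1}(\mu_{[nt]})$$
converges weakly to a Brownian motion $V$ with covariance $\Sigma=H^{-1}\Gamma H^{-1}$. Here $\Gamma=\operatorname{cov}(\exp^{-1}_\mu X_1)$, and $H$ is the expected Hessian of $\frac12\rho(\cdot,X_1)^2$ at $\mu$. That theorem gives no rate and does not allow for the cut locus term. We take $H$ to be the Hessian of $F$ at $\mu$ and study the Prokhorov distance in the uniform norm,
$$\pi_n=\inf\Big\{\varepsilon:\ \mathrm P\Big(\sup_{t\le1}|W^n_t-V_t|>\varepsilon\Big)\le\varepsilon\ \text{ for some coupling of the data with }V\Big\}.$$
We know of no published rate for $\pi_n$ on a general manifold. In Euclidean space, with an exponential moment, it is $n^{-1/2}$ up to a logarithm [12, 18]. On a manifold the gradient of $\rho^2$ jumps across the cut locus. Linearising $\mu_k$ then leaves a remainder of the Bahadur–Kiefer type [1, 11], and yields only the exponent $1/4$. For the analogous approximation of the whole quantile process, Deheuvels showed that no coupling improves this exponent [4], unless the Gaussian process is replaced by an iterated one [5].

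We show that for Fréchet means the exponent $1/4$ can be improved without changing the limit, and that the best exponent is determined by the geometry. Up to powers of $\log n$:

- $\pi_n\le n^{-3/8}$ with no condition on the curvature or the cut locus;
- $\pi_n\le n^{-5/12}$ if the cut locus of $X_1$ passes near $\mu$ like a hyperplane with a random direction;
- $\pi_n\ge n^{-5/12}$ whenever a regular piece of the cut locus of $\mu$, of codimension one, carries positive density, and then $\pi_n\ge n^{-3/8}$ on a flat torus.

Thus the exact exponent for axial data and for rotations of $\mathbb R^3$ is $5/12$. The price for these rates, compared with [13], is that we assume an exponential moment, a nonsingular $\Gamma$, and three derivatives of $F$ near $\mu$.

In the next section we show that a random walk perturbed by a rough random field can be coupled with a Gaussian walk much more closely than the size of the perturbation. In the following section we apply this to sample Fréchet means. There we also prove the lower bounds, which rest on the fact that a sample mean is repelled by the cut loci of its own observations.

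## 2. An auxiliary coupling for perturbed random walks

Throughout, $n$ is large, $L=\log n$, and $C,c$ are positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le L^CB$ w.o.p., with constants uniform in all parameters. Polynomially many such bounds hold simultaneously.

For a path $y=(y_1,\dots,y_n)$ in $\mathbb R^d$ we put $y_0=0$ and $\|y\|=\max_k|y_k|$. A *Gaussian walk* has independent standard normal increments, and its law is $\gamma$. The letter $\zeta$ denotes a standard normal vector. We use four standard tools.

**(T1)** If $|A_s|\le n^C$ and $A_s\prec D$, with $D\ge1$ deterministic, then the average of any number of the $A_s$ is $\prec D$. This follows from Markov's inequality, since $\mathrm E[|A_s|;|A_s|>L^CD]$ is negligible.

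**(T2)** (Bernstein, Freedman [7].) Let $K,D$ be deterministic. A martingale starting at $0$, with increments bounded by $K$ and predictable quadratic variation $\prec D$, is $\prec K+\sqrt D$. For conditionally Gaussian increments the bound is $\sqrt D$.

**(T3)** (Khas'minskii's lemma.) Let $0\le A_k\le D$ be adapted, with $\mathrm E[\sum_{l>k}A_l\mid\mathcal F_k]\le D$ for all $k\ge0$. Then $\mathrm E(\sum A_k)^q\le q!(2D)^q$ for all $q$, so $\sum A_k\prec D$.

**(T4)** (Zaitsev [18].) The partial sums $S$ of i.i.d. centred vectors with identity covariance, bounded by $K\ge1$, can be coupled with a Gaussian walk $G$ so that $\mathrm E\exp(c\|S-G\|/K)\le n^C$. The constants depend only on $d$.

In this section the $X_i$ are i.i.d. with law $Q$ on a Polish space. Let $a(x)$ and $v(\theta,x)$, $\theta\in\mathbb R^d$, be Borel functions with values in $\mathbb R^d$. Suppose that $a(X_1)$ is centred with identity covariance, and that $v(\theta,x)=0$ when $\theta=0$ or $|\theta|\ge1$. Put
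$$\omega(\theta,r,x)=\sup_{|\theta'-\theta|\le r}|v(\theta',x)-v(\theta,x)|,$$
a universally measurable function. We assume that $|a|,|v|\le K(x)$, where $\mathrm Ee^{cK(X_1)}<\infty$, and that
$$\mathrm E\,\omega(\theta,r,X_1)\le Cr,\qquad \mathrm E\,\omega(\theta+s\zeta,r,x)\le K(x)\frac rs\quad(0<s\le1).\tag{1}$$
We sometimes assume in addition that $d\ge2$ and that there are sets $A(\theta,r)$ with
$$\omega(\theta,r,x)\le K(x)r\ \text{ for }x\notin A(\theta,r),\qquad Q\big(A(\theta,r)\cap A(\theta',r)\big)\le\frac{Cr^2}{r+|\theta-\theta'|}.\tag{2}$$
Set $\beta=1/12$ in that case, and $\beta=1/8$ otherwise. With $\bar v(\theta,x)=v(\theta,x)-\mathrm Ev(\theta,X_1)$, define
$$S_k=\sum_{i\le k}a(X_i),\qquad R_k(\theta)=\sum_{i\le k}\bar v(\theta,X_i).$$
Our aim is a Gaussian walk which solves $y_k=S_k+R_k(y_k/k)$ with error $O_\prec(n^\beta)$.

Conditioning each $X_i$ on $K\le L^2$ changes the law of the sample, the means of $a$ and $v$, and the covariance of $a$ by negligible amounts. After an affine correction of $a$, we may therefore assume in the proofs of this section that $K\le CL^2$.

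A *box* is a quadruple $\mathfrak b=(l,k,\theta,\theta')$ with $0\le l\le k\le n$. Its size is $|\mathfrak b|=(k-l)|\theta-\theta'|$, and we write
$$R(\mathfrak b)=(R_k-R_l)(\theta)-(R_k-R_l)(\theta').$$

**Lemma 1.** *With overwhelming probability, $|R(\mathfrak b)|\le L^C(1+|\mathfrak b|)^{1/2}$ for all boxes $\mathfrak b$.*

*Proof.* By projecting onto the unit ball we may assume $|\theta|,|\theta'|\le1$. For points of a $1/n$-net of the ball, the variance of $R(\mathfrak b)$ is at most $CL^2|\mathfrak b|$ by (1), and (T2) applies. Passing to nearby points costs $O_\prec(1)$, because (1) and (T2) give $\sum_{i\le n}\omega(\theta,1/n,X_i)\prec1$ at each point of the net. ∎

The next lemma makes the walk independent of the field. Its proof uses the sequential maximal coupling familiar from Marton's work [15].

**Lemma 2.** *The sample can be coupled with a copy $(X_i')$, and with a Gaussian walk $G^0$ independent of that copy, so that*
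$$\|S-G^0\|+\max_{k\le n}\sup_{|\theta|\le Lk^{-1/2}}|R_k(\theta)-R_k'(\theta)|\prec n^\beta,$$
*where $R'$ is formed from the $X_i'$.*

*Proof.* We treat the ranges of indices $(N,2N]$, $N=1,2,4,\dots$, independently and concatenate the results. After shifting indices, it suffices to couple $N$ variables and to consider $|\theta|\le\delta=LN^{-1/2}$. If $N\le n^{2\beta}$, independent copies will do, so let $N>n^{2\beta}$. The construction will not depend on $\theta$, so by Lemma 1 it suffices to prove the estimate for each fixed $\theta$.

Put $b=\lceil N^{1-4\beta}\rceil$ and split the indices into blocks of length $b$, adding variables to complete the last block. Take $A=\{x:\omega(0,\delta,x)>N^{-1/4}\}$ if $\beta=1/8$, and $A=A(0,\delta)$ if $\beta=1/12$. In both cases
$$bQ(A)\prec N^{2\beta},\qquad N\int_{A^c}|v(\theta,x)|^2Q(dx)\prec N^{2\beta}.\tag{3}$$
Let $\xi_i=X_i$ if $X_i\in A$, and $\xi_i=*$ otherwise, and let $Q^*$ be the law of $\xi_i$. Put $v(\theta,*)=0$ and $a(*)=\mathrm E[a(X_1)\mid X_1\notin A]$. By (3) and (T2), replacing the $X_i$ by the $\xi_i$ changes $R_k(\theta)$ by $O_\prec(N^\beta)$.

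*A summary of the walk.* Draw the observations outside $A$, in order, from an i.i.d. sequence independent of $\xi$, and apply (T4) to that sequence. This gives a standard Brownian motion $B$, independent of $\xi$, with
$$S_k=M_k+\Gamma_0^{1/2}B(\nu_k)+O_\prec(1).$$
Here $M_k=\sum_{i\le k}a(\xi_i)$, $\nu_k=\#\{i\le k:\xi_i=*\}$, and $\Gamma_0=\operatorname{cov}(a(X_1)\mid X_1\notin A)=I+o(1)$.

Consider the first block; the others are treated in the same way and are independent of it. Write $B(t\nu_b)=\sqrt{\nu_b}\,(t\zeta+B^\circ(t))$ for $t\le1$, where $B^\circ$ is a Brownian bridge and $\xi,\zeta,B^\circ$ are independent. Let $\mathrm{pr}$ be the projection onto the centred ball of radius $\sqrt b$, and set
$$T=\mathrm{pr}(M_b)+\Gamma_0^{1/2}\sqrt{\max(\nu_b,b/2)}\,\zeta,\qquad U_k=\frac kbT+\Gamma_0^{1/2}\sqrt b\,B^\circ(k/b).$$
By (3), $M_k\prec N^\beta$ and $k-\nu_k\prec N^{2\beta}$ for $k\le b$. Hence $U_k-M_k-\Gamma_0^{1/2}B(\nu_k)$ vanishes w.o.p. at $k=b$. For $k<b$ it is $\prec N^\beta$, by the modulus of continuity of $B^\circ$. The errors therefore do not accumulate over blocks, and the concatenated path satisfies $\|U-S\|\prec N^\beta$.

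*A sample independent of the summary.* Given $\xi$, the vector $T$ is Gaussian. Changing one $\xi_i$ moves its mean by at most $CL^2$ and its variance factor, which lies in $[b/2,b]$, by at most $1$. On $\{|t|\le L\sqrt b\}$ its density therefore changes by a factor $1+O(L^3b^{-1/2})$. Let $f_i$ be the $Q^*$-density of $\xi_i$ given $T,\xi_1,\dots,\xi_{i-1}$. By Bayes' formula,
$$\sup|f_i-1|\le CL^3b^{-1/2}\quad\text{when }|T|\le L\sqrt b,$$
and this event holds w.o.p.

Using fresh randomness, construct $\xi_1',\dots,\xi_b'$ successively from the maximal couplings of $f_iQ^*$ with $Q^*$. They are i.i.d. with law $Q^*$, and independent of $(T,B^\circ)$. The conditional mean of $|v(\theta,\xi_i)-v(\theta,\xi_i')|$ is at most
$$\int|f_i-1|\,|v(\theta,\cdot)|\,dQ^*\prec (bN)^{-1/2}.$$
By (T2), the sum of these quantities over a block is $\prec1$, and so its second moment is $\prec(b/N)^{1/2}$. The signed sums over different blocks are independent and centred. After a truncation of negligible effect, (T2) gives
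$$\sum_{i\le k}\{v(\theta,\xi_i)-v(\theta,\xi_i')\}\prec1+(N/b)^{1/4}\prec N^\beta\qquad(k\le N).$$

Finally, (T4) applied to $S$ shows that $U$ can be coupled with a Gaussian walk within $O_\prec(N^\beta)$. Draw $G^0$ from the corresponding conditional law given $U$, independently of everything else. Since $U$ is independent of $\xi'$, so is $G^0$. Obtain $X'$ by replacing each $*$ in $\xi'$ with a fresh sample from $Q(\cdot\mid A^c)$, and use (3) once more. ∎

We shall add the field to the walk one scale at a time. For $1\le m\le n$ and $u$ uniform on the unit ball, define the path $Z_i^m(y,x)$ by
$$Z^m_{i,k}(y,x)=\frac1m\sum_{l=k-m}^{k-1}1_{\{l\ge i\}}\,\mathrm E_u\,\bar v\Big(\frac{y_l+\sqrt m\,u}{l},x\Big).$$
It has $Q$-mean zero in $x$, and its $k$th entry depends on $y$ only through $y_1,\dots,y_{k-1}$. Write
$$\langle y,z\rangle=\sum_k(y_k-y_{k-1})\cdot(z_k-z_{k-1}).$$
Call $y$ *regular* if $|y_k-y_l|\le L\sqrt{k-l}$ for all $0\le l<k\le n$. A Gaussian walk is regular w.o.p., and a regular path satisfies
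$$l\Big|\frac{y_k}k-\frac{y_l}l\Big|\le2L\sqrt{k-l},\qquad(k-l)\frac{|y_k|}k\le L\sqrt{k-l}.\tag{4}$$
An *$m$-box* is a box of size at most $10L\sqrt m$.

**Lemma 3.** *Let $y$ be a Gaussian walk.*

(i) *For fixed $i$ and $x$, $\ \langle y,Z_i^m(y,x)\rangle\prec n^{1/4}m^{-3/4}$.*

(ii) *Assume $d\ge2$ and (2). Let $(l,k,\theta,\theta')$ be a fixed $m$-box, and let $g$ be a coordinate of $v(\theta,\cdot)-v(\theta',\cdot)$. Then*
$$\sum_{l<i\le k}\int\langle y,Z_i^m(y,x)\rangle\,g(x)\,Q(dx)\prec1.$$

*Proof.* Both expressions are martingales with conditionally Gaussian increments, so we bound their quadratic variations. For $t\ge1$ put $r_t=3L\sqrt m/t$ and
$$\bar\omega_t(x)=\omega(y_t/t,r_t,x)+\int\omega(y_t/t,r_t,\cdot)\,dQ.$$
On regular paths, (4) gives, for $-m\le t<n-m$,
$$m\,|Z^m_{i,t+m+1}-Z^m_{i,t+m}|\le2\bar\omega_t(x)1_{\{i\le t\}}+CL^21_{\{t<i\le t+m\}}.\tag{5}$$

(i) By (1), $\mathrm E[\bar\omega_t(x)\mid y_1,\dots,y_s]\le CL^3\sqrt{m/(t-s)}$ for $s<t$. Hence $\sum_t\bar\omega_t(x)\prec\sqrt{mn}$ by (T3). Since $\bar\omega_t\le CL^2$, the quadratic variation is $\prec m^{-2}(\sqrt{mn}+m)\prec n^{1/2}m^{-3/2}$.

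(ii) By (5), the quadratic variation is $\prec m^{-2}\sum_t(\alpha_t^2+\alpha_t'^2)$, where
$$\alpha_t=\min(t,k-l)\int\bar\omega_t|g|\,dQ\quad(t\ge1),\qquad\alpha_t'=\#\big((l,k]\cap(t,t+m]\big)\int|g|\,dQ.$$
By (1), $\alpha_t'\le CL\sqrt m$ and $\sum_t\alpha'_t\le CLm^{3/2}$. So $\sum_t\alpha_t'^2\prec m^2$.

For $\alpha_t$, note that (2) and the bounded support of $v$ imply, for every $\vartheta$,
$$\int\bar\omega_t\,\omega(\vartheta,r_t,\cdot)\,dQ\le\frac{L^Cr_t^2}{r_t+|y_t/t-\vartheta|}\le\frac{L^Cr_t\sqrt m}{1+|y_t-t\vartheta|}.$$
Cut the segment $[\theta,\theta']$ into $N_t=\lceil|\theta-\theta'|/r_t\rceil$ equal pieces with initial points $\vartheta_{t,q}$, so that $|g|\le\sum_q\omega(\vartheta_{t,q},r_t,\cdot)$. Since $\min(t,k-l)N_tr_t\le13L\sqrt m$, Jensen's inequality gives
$$\frac{\alpha_t^2}{m^2}\le\frac{L^C}{N_t}\sum_q\big(1+|y_t-t\vartheta_{t,q}|\big)^{-2}.$$
As $d\ge2$, we have $\sup_z\mathrm E(1+|z+\sqrt s\,\zeta|)^{-2}\le CL/s$ for $1\le s\le n$. Thus (T3) yields $m^{-2}\sum_t\alpha_t^2\prec1$. ∎

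We can now construct the coupling. We move the path along the field, and resample a few observations so that the joint law stays essentially unchanged. This way of preserving a measure is adapted from the zig-zag and coordinate samplers [3, 17], with the observations in the role of velocities.

**Proposition.** *The sample can be coupled with a Gaussian walk $G$ so that*
$$\max_{k\le n}|G_k-S_k-R_k(G_k/k)|\prec n^\beta.$$

*Proof.* We may take $n$ to be a power of $2$. Let $m_j=2^{-j}n$ for $0\le j\le J$, where $J$ is the largest index with $m_J\ge n^{4\beta}$. Put $w_i^0=Z_i^{m_0}$ and $w_i^j=Z_i^{m_j}-Z_i^{m_{j-1}}$ for $j\ge1$. For a sample $\mathbf x=(x_1,\dots,x_n)$, write $R^{\mathbf x}$ for its field, and set
$$w^j(y,\mathbf x)=\sum_iw^j_i(y,x_i),\qquad Z^m(y,\mathbf x)=\sum_iZ^m_i(y,x_i).$$

*Step 1: the size of each scale.* Let $y$ be regular, $0\le k-l\le2m$, and $|z-y_k|,|z'-y_l|\le2\sqrt m$. Then
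$$R_k(z/k)-R_l(z'/l)=R(0,l,z/k,z'/l)+R(l,k,z/k,0),$$
where the terms involving $z'/l$ are omitted if $l=0$. Both boxes are $m$-boxes, by (4). Hence each entry of $w^j(y,\mathbf x)$ is an average of signed sums of two terms $R^{\mathbf x}(\mathfrak b)$, over $m_j$-boxes which do not depend on $\mathbf x$. If $\mathbf x$ satisfies the conclusion of Lemma 1, this decomposition gives
$$\|w^j(y,\mathbf x)\|\le L^Cm_j^{1/4},\qquad|Z^{m_J}_k(y,\mathbf x)-R^{\mathbf x}_k(y_k/k)|\le L^Cn^\beta.\tag{6}$$
For such $\mathbf x$ and arbitrary paths $y,y'$, we also have
$$\|w^j(y,\mathbf x)-w^j(y',\mathbf x)\|\le L^Cm_j^{-1/4}\|y-y'\|.\tag{7}$$
Indeed, shifting the law of $\sqrt m\,u$ by $z$, with $|z|\le\sqrt m$, changes it by at most $C|z|/\sqrt m$ in total variation, while $R_l(\cdot/l)$ oscillates by at most $L^Cm^{1/4}$ on balls of radius $2\sqrt m$. Larger shifts are subdivided.

*Step 2: an almost stationary chain.* Let $\lambda_i^j(y,x)=\langle y,w_i^j(y,x)\rangle$, which has $Q$-mean zero. By Lemma 3(i) we can choose
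$$\Lambda_j=L^Cn^{1/4}m_j^{-3/4}$$
so that $|\lambda_i^j|\le\Lambda_j/2$ w.o.p. under $\gamma\otimes Q$. Let $\tilde\lambda_i^j$ be $\lambda_i^j1_{\{|\lambda_i^j|\le\Lambda_j/2\}}$ minus its $Q$-mean. Then $|\tilde\lambda_i^j|\le\Lambda_j$. By the Cauchy–Schwarz inequality, $\lambda_i^j-\tilde\lambda_i^j$ is negligible in $L^1(\gamma\otimes Q)$.

Start from the pair $(y^0,\mathbf x^0)=(G^0,X')$ of Lemma 2, whose law is $\Pi=\gamma\otimes Q^n$. Put $h=2^{-n}$. Run the stages $j=0,\dots,J$ in this order, each for $1/h$ steps. A step of stage $j$ has two parts.

1. Let $y^{s+1}$ solve $y^{s+1}=y^s+hw^j(y^{s+1},\mathbf x^s)$.
2. Select at most one index, each $i$ having probability $h\Lambda_j$. Form $\mathbf x^{s+1}$ by replacing the selected $x_i^s$ with a sample from $\{1-\tilde\lambda_i^j(y^{s+1},x)/\Lambda_j\}Q(dx)$.

The $k$th entry of $w^j$ depends only on earlier entries of the path. So $z\mapsto z-hw^j(z,\mathbf x)$ is a bijection preserving Lebesgue measure. Applied to $\Pi$, the first part therefore produces the $\Pi$-density
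$$\exp\Big(h\langle z,w^j\rangle-\frac{h^2}2\langle w^j,w^j\rangle\Big)=1+h\sum_i\lambda_i^j(z,x_i)+O(h^2n^C)\quad\text{in }L^1(\Pi).$$
The second part sends a density $p$ to
$$p+h\sum_i\Big\{(\Lambda_j-\tilde\lambda_i^j)\int p\,Q(dx_i)-\Lambda_jp\Big\}.$$
The resulting density is $1+h\sum_i(\lambda_i^j-\tilde\lambda_i^j)+O(h^2n^C)$. There are at most $CL/h$ steps, and Markov kernels contract total variation. Hence, uniformly in $s$, the laws of $(y^s,\mathbf x^s)$ and $(y^{s+1},\mathbf x^s)$ are at negligible distance from $\Pi$. Every bound which holds w.o.p. under $\Pi$ thus holds w.o.p. at each given step.

*Step 3: the effect of resampling.* We claim that, for $s$ in stage $j$,
$$\sup_{m_j\text{-boxes }\mathfrak b}|R^{\mathbf x^s}(\mathfrak b)-R^{\mathbf x^0}(\mathfrak b)|\prec n^\beta.\tag{8}$$
By Lemma 1 and a net, it suffices to treat one coordinate for a fixed box $\mathfrak b=(l,k,\theta,\theta')$. Let $g$ be that coordinate of $v(\theta,\cdot)-v(\theta',\cdot)$. At an earlier step $s'$, of stage $j'\le j$, the increment has conditional mean
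$$-h\Big\{\Lambda_{j'}R^{\mathbf x^{s'}}(\mathfrak b)+\sum_{l<i\le k}\int\tilde\lambda_i^{j'}(y^{s'+1},x)\,g(x)\,Q(dx)\Big\}.$$
Since $\beta\ge1/12$, the first term in braces is $\prec\Lambda_jm_j^{1/4}\prec n^{1/4-2\beta}\le n^\beta$. The second is at most $C\Lambda_j|\mathfrak b|\prec n^{1/4-\beta}$, which suffices when $\beta=1/8$. When $\beta=1/12$ it is $\prec1$ by Lemma 3(ii), because $\mathfrak b$ is an $m$-box for every $m\ge m_j$.

The increment is bounded by $CL^2$. By (1) and (T2), its conditional second moment is at most
$$CL^2h\Lambda_j\sum_{l<i\le k}\Big\{|g(x_i^{s'})|+\int|g|\,dQ\Big\}\prec h\Lambda_jm_j^{1/2}\prec hn^{1/4-\beta}\le hn^{2\beta}.$$
Summing over the steps by (T1), and applying (T2) to the martingale part, proves (8).

*Step 4: conclusion.* Let $y^*$ be the final path and $j(s)$ the stage of step $s$. Then
$$y^*-y^0=\sum_shw^{j(s)}(y^{s+1},\mathbf x^s).$$
By Step 1, (8) and (T1), replacing each $\mathbf x^s$ by $\mathbf x^0$ costs $O_\prec(n^\beta)$. Since the scales decrease, (6) and (T1) give $\|y^*-y^{s+1}\|\prec m_{j(s)}^{1/4}$. By (7), replacing each $y^{s+1}$ by $y^*$ then costs only $O_\prec(1)$. The sum now telescopes to $Z^{m_J}(y^*,\mathbf x^0)$, and (6) gives
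$$y_k^*=G_k^0+R_k'(y_k^*/k)+O_\prec(n^\beta).$$
By Step 2, $y^*$ coincides w.o.p. with a Gaussian walk $G$. As $|G_k|\le L\sqrt k$ w.o.p., Lemma 2 completes the proof. ∎

## 3. The main result

Let $\mathbf M$ be a complete connected Riemannian manifold of dimension $d$, and write $\mathcal C_x$ for the cut locus of $x$. We take $\mu_k$ to be any Borel choice of sample mean and $\exp_\mu^{-1}$ any Borel choice of shortest preimage, and put $W^n_t=0$ for $t<1/n$. Our standing assumption is the following.

**(A)** The Fréchet mean $\mu$ is unique, $\mathrm Ee^{c\rho(\mu,X_1)}<\infty$ for some $c>0$, and $F$ is $C^3$ near $\mu$. The matrices $H=\operatorname{Hess}F(\mu)$ and $\Gamma$ are nonsingular.

The minimal geodesic from $\mu$ to $X_1$ is almost surely unique (cf. [14] and the proof of Lemma 4), so $\Gamma$ is unambiguous. We shall use two conditions on the cut locus.

**(B)** We have $d\ge2$. For $x$ in a neighbourhood of $\mu$ and all $y\notin\mathcal C_x$, the Hessian of $\rho(\cdot,y)^2$ at $x$ has norm at most $C(1+\rho(\mu,y))$. For $x,x'$ in that neighbourhood and all $r>0$,
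$$\mathrm P\big(\rho(x,\mathcal C_{X_1})\le r,\ \rho(x',\mathcal C_{X_1})\le r\big)\le\frac{Cr^2}{r+\rho(x,x')}.$$

**(C)** Some point $x_0$ is joined to $\mu$ by exactly two minimal geodesics, and is conjugate to $\mu$ along neither. Near $x_0$ the law $Q$ of $X_1$ has a positive Lipschitz density.

Identify the tangent space at $\mu$ with $\mathbb R^d$, recall that $\Sigma=H^{-1}\Gamma H^{-1}$, and put
$$g_x(\theta)=\tfrac12\rho\big(\exp_\mu(\Sigma^{1/2}\theta),x\big)^2,\qquad\theta_k=\Sigma^{-1/2}\exp_\mu^{-1}(\mu_k),\qquad Y_k=k\theta_k.$$
Let $K_0(x)=C(1+\rho(\mu,x))$. On a fixed small ball $|\theta|<r_0<1$, the function $g_x$ is $K_0(x)$-Lipschitz and $u_x=\frac12K_0(x)|\theta|^2-g_x$ is convex. For $x$ near $\mu$ this follows from smoothness. Otherwise, given a point near $\mu$, take $q$ at a fixed small distance from it on a minimal geodesic to $x$. Then $\frac12(\rho(\cdot,q)+\rho(q,x))^2$ is a smooth local majorant, touching at that point, whose first two derivatives are bounded by $K_0(x)$.

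Let $\psi(\theta,x)$ be $-(\Sigma^{1/2}H\Sigma^{1/2})^{-1}$ times the supergradient of $g_x$ at $\theta$ of least norm. Take a smooth cutoff $\chi$, equal to $1$ near $0$ and supported in $|\theta|\le r_0/2$, and set
$$a(x)=\psi(0,x),\qquad v(\theta,x)=\chi(\theta)\{\psi(\theta,x)-\psi(0,x)\}.$$
The expectation of a supergradient is a supergradient of $\mathrm Eg_{X_1}$, and so equals its gradient. Therefore
$$\mathrm E\psi(\theta,X_1)=-\theta+O(|\theta|^2).\tag{9}$$

The next lemma controls the oscillation of $\psi$ by second differences. The same device is used in [16] to construct brackets.

**Lemma 4.** *Under (A), the functions $a$ and $v$ satisfy the standing assumptions of Section 2, including (1), with $K=CK_0$. Under (B) they also satisfy (2).*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis and $r'=2\sqrt d\,r$. For a convex function $u$, the subgradients at points within $r$ of $\theta$ form a set of diameter at most
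$$\frac2r\sum_{q=1}^d\{u(\theta+r'e_q)+u(\theta-r'e_q)-2u(\theta)\}.\tag{10}$$
To see this, subtract a supporting affine function, so that $u\ge u(\theta)=0$. The ball of radius $2r$ about $\theta$ lies in the convex hull of the points $\theta\pm r'e_q$. On that ball $u$ is thus bounded by the sum in (10), and the claim follows.

For small $r$, it follows that $\omega(\theta,r,x)$ is at most $CK_0(x)r$ plus $C$ times (10) for $u_x$, and that it vanishes when $|\theta|>2r_0/3$. Since $\mathrm Eu_{X_1}$ has bounded second derivatives, the first bound in (1) follows.

For the second bound, extend $u_x$ to a convex $CK_0(x)$-Lipschitz function on $\mathbb R^d$. Integrate its nonnegative second differences against the density of $\theta+s\zeta$, moving one difference onto the density. Each integral is at most $CK_0(x)r\cdot r/s$, as required. For $r$ bounded below, (1) is trivial.

Letting $r\to0$ in the expectation of (10) shows that $g_{X_1}$ almost surely has a single supergradient at $0$. Each shortest preimage $w$ of $x$ gives the supergradient $-\Sigma^{1/2}w$. Thus $a(X_1)=\Sigma^{-1/2}H^{-1}\exp_\mu^{-1}(X_1)$ almost surely. This vector has identity covariance, and is centred by (9).

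Under (B), decrease $r_0$ if necessary. Let $A(\theta,r)$ consist of those $x$ whose cut locus contains some $\exp_\mu(\Sigma^{1/2}\theta')$ with $|\theta'-\theta|\le r$ and $|\theta'|\le r_0/2$. The two bounds in (B) then give the two parts of (2). ∎

**Lemma 5.** *Under (A), for $k\le n$ we have $Y_k\prec\sqrt k$ and*
$$Y_k=S_k+R_k(Y_k/k)+O_\prec(1).$$
*The same bounds hold if $\mu_k$ is replaced by any sample mean of $X_1,\dots,X_k,x$, simultaneously for all $x$ in a fixed compact set.*

*Proof.* Minimality and the triangle inequality give $\rho(\mu,\mu_k)\le\frac2k\sum_{i\le k}\rho(\mu,X_i)$. This settles the case $k\le L^2$.

For larger $k$, Cramér's bound shows that, outside an event of probability $Ce^{-ck}$, the mean $\mu_k$ lies in a fixed compact ball on which the empirical Fréchet function is $C$-Lipschitz. Apply Cramér's bound also to $\rho(z,X_i)^2-\rho(\mu,X_i)^2$, for $z$ in a fine finite net of this ball. As $\mu$ is unique, it follows that $|\theta_k|\le\varepsilon$ w.o.p., for any fixed $\varepsilon>0$. One further point from a compact set does not affect this argument.

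Every supergradient vanishes at a minimum. Hence $\sum_{i\le k}\psi(\theta_k,X_i)$ is $0$, or $O(1)$ when there is a further point. By (9),
$$k\theta_k=S_k+R_k(\theta_k)+O(1+k|\theta_k|^2).$$
For small $\varepsilon$, (T2) and Lemma 1 give $k\theta_k\prec\sqrt k$. Then $k|\theta_k|^2\prec1$. ∎

The equation in Lemma 5 is stable. Suppose that $z$ and $z'$ both solve $z=S_k+R_k(z/k)$ with error at most $\Delta\ge1$. Then Lemma 1 gives, w.o.p.,
$$|z-z'|\le2\Delta+L^C(1+|z-z'|)^{1/2},\qquad\text{and hence}\qquad z-z'\prec\Delta.\tag{11}$$

For the lower bounds we construct a statistic which separates $Y$ from every Gaussian walk. Assume (C). By the inverse function theorem and compactness, near $(0,x_0)$ we have
$$g_x(\theta)=\min\{g^+(\theta,x),g^-(\theta,x)\}$$
with $g^\pm$ smooth. Put $\sigma=g^--g^+$. The two geodesics have different velocities at each end, so the gradients of $\sigma$ in $\theta$ and in $x$ are both nonzero. Let
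$$\ell(\theta,x)=\sigma(0,x)+\nabla_\theta\sigma(0,x)\cdot\theta,$$
and let $\kappa\ge0$ be a smooth cutoff with small support and $\kappa(x_0)=1$.

For small $\theta$, the function $t=\ell(\theta,x)$ and $d-1$ fixed functions $z(x)$ form a chart near $x_0$. In this chart $\kappa\,dQ$ has a compactly supported density $q_\theta(t,z)$. It is Lipschitz uniformly in $\theta$, and $\int q_\theta(0,z)\,dz\ge c$.

Fix a smooth even probability density $\varphi$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$, and write $\varphi_r=\varphi(\cdot/r)/r$. For $n^{1/7}\le r\le n^{1/4}$ and $\bar r=L^{C_0}r$, put
$$\phi_0=r(\varphi_r-\varphi_{\bar r}),\qquad\phi=\varphi_r*\phi_0.$$
Both functions are even, have integral zero and are supported in $[-2\bar r,2\bar r]$. Their $j$th derivatives are $O(r^{-j})$. With $\tau_k=n^2/(k(k-1))$, define
$$\Xi(\theta)=\sum_{i\le n/2}\kappa(X_i)\,\phi\big(n\ell(\theta,X_i)\big),\qquad\Phi(y)=\sum_{n/2<k\le n}\tau_k\,\Xi(y_k/k).$$
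Thus $\Xi(\theta)$ compares the numbers of cut loci passing near $\theta$ at two different scales.

**Lemma 6.** *Assume (A) and (C), and let the constant $C_0$ be large enough. Uniformly in $r$, and over all couplings of the data with a Gaussian walk $G$:*

(i) $\mathrm E\Phi(Y)\le-cn$;

(ii) *$\Phi(G)\prec n^{3/4}r^{3/2}$, and $\Phi(G)\prec n^{3/4}r$ if $\mathbf M$ is a flat torus;*

(iii) $\Phi(Y)-\Phi(G)\prec n\min\{r^{1/2},\,r^{-1/2}\|Y-G\|\}$.

*Proof.* (i) Fix $i\le n/2<k\le n$ and condition on the observations other than $X_i$. Let $\theta'$ be the coordinate of a sample mean of the other $k-1$ observations, and let $\theta(x)$ be the value of $\theta_k$ when $X_i=x$. Put
$$\delta(x)=n(\theta(x)-\theta'),\qquad D(x)=\nabla_\theta\sigma(0,x)\cdot\delta(x),\qquad\mathcal G(\delta)=n\sum_{j\le k,\,j\ne i}g_{X_j}(\theta'+\delta/n).$$
By Lemma 5, (11) and Cramér's bound, the following hold w.o.p., with constants independent of $C_0$:

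- $|\theta'|\le L^{C_1}n^{-1/2}$;
- $|\delta(x)|\le L^{C_1}$ for all $x$ near $x_0$;
- $\frac12C_2|\delta|^2-\mathcal G(\delta)$ is convex on $|\delta|\le2L^{C_1}$.

We work on this event. Use the chart with $t=\ell(\theta',x)$, and let $x^\pm$ have coordinates $(\pm s/n,z)$, where $L^{2C_1+1}\le s\le3\bar r$. We claim that
$$c\le D(x^+)-D(x^-)\le CL^{C_1}.\tag{12}$$

The upper bound is clear. For the lower bound, note that $\sigma-\ell=O(|\theta|^2)$. So $g_{x^\pm}=g^\pm(\cdot,x^\pm)$ at all points $\theta'+\delta/n$ with $|\delta|\le2L^{C_1}$. Let $u^\pm=-\nabla_\theta g^\pm(0,x^0)$, where $x^0$ has coordinates $(0,z)$. Put $\nu=u^+-u^-=\nabla_\theta\sigma(0,x^0)$ and $\delta^\pm=\delta(x^\pm)$.

Then $\delta^\pm$ minimises $\mathcal G(\delta)-u^\pm\cdot\delta$ on that ball, up to $o(1)$. Moreover, $\mathcal G$ has a supergradient $u^-+o(1)$ at $\delta^-$. Compare $\delta^+$ with $\delta^-+\nu/C_2$, using semiconcavity, and compare $\delta^-$ with $\delta^+$. This gives
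$$\begin{aligned}\mathcal G(\delta^+)-u^+\cdot\delta^+&\le\mathcal G(\delta^-)-u^+\cdot\delta^--|\nu|^2/(2C_2)+o(1),\\ \mathcal G(\delta^-)-u^-\cdot\delta^-&\le\mathcal G(\delta^+)-u^-\cdot\delta^++o(1).\end{aligned}$$
Adding, we get $\nu\cdot(\delta^+-\delta^-)\ge|\nu|^2/(2C_2)-o(1)$. Since $\nabla_\theta\sigma(0,x^\pm)=\nu+O(\bar r/n)$, this proves (12).

Now $n$ times the conditional mean of the $i$th term of $\Xi(\theta_k)$ is
$$\iint\phi(s+D(x))\,q_{\theta'}(s/n,z)\,ds\,dz,$$
where $x$ has coordinates $(s/n,z)$. Replacing $q_{\theta'}(s/n,z)$ by $q_{\theta'}(0,z)$ costs $O(\bar r^2/n)$. Expanding $\phi$ to first order costs $O(L^{2C_1}\bar r/r^2)$. Both errors tend to zero. As $\int\phi=0$ and $\phi'$ is odd, what remains is
$$\int q_{\theta'}(0,z)\int_0^\infty\phi'(s)\{D(x^+)-D(x^-)\}\,ds\,dz.$$
The range $s\le L^{2C_1+1}$ contributes $o(1)$.

Write $\phi=\phi_1-\phi_2$, with $\phi_1=r\varphi_r*\varphi_r$ and $\phi_2=r\varphi_r*\varphi_{\bar r}$. Both are nonincreasing on $[0,\infty)$, with $\phi_1(0)=\int\varphi^2$ and $\phi_2(0)\le CL^{-C_0}$. By (12), the inner integral is at most $-c\phi_1(0)+CL^{C_1-C_0}+o(1)$. Taking $C_0>C_1$ and summing over $i$ and $k$ proves (i).

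(ii) We first show that, for $f=\phi$ and for $f=\phi_0$,
$$\sup_{c\le|\nu|\le C,\ s\in\mathbb R}\Big|\sum_{n/2<k\le n}\tau_kf(n\nu\cdot G_k/k-s)\Big|\prec n^{1/4}r^{3/2}.\tag{13}$$
The argument is a discrete form of the usual Itô calculation for additive functionals of mean zero. The sums with $|s|>n$ all vanish w.o.p., so by a net it suffices to fix $\nu$ and $s$.

As $k$ decreases, $U_k=n\nu\cdot G_k/k-s$ has independent centred Gaussian increments of variance $\tau_k|\nu|^2\asymp1$. By (T3), the number of $k\in(n/2,n]$ with $|U_k|\le3\bar r$ is $\prec r\sqrt n$. Since $f$ is even with integral zero, $f=\Psi''$ for a function $\Psi$ supported in $[-2\bar r,2\bar r]$, with $|\Psi|\le C\bar r^2$ and $|\Psi'|\le C\bar r$.

Up to negligible terms, the conditional mean of $\Psi(U_{k-1})-\Psi(U_k)$ is
$$\tfrac12\tau_k|\nu|^2f(U_k)+O(r^{-2})1_{\{|U_k|\le3\bar r\}},$$
and its conditional variance is at most $C\bar r^21_{\{|U_k|\le3\bar r\}}$. Summing and applying (T2) bounds the sum in (13) by $O_\prec(r^2+\sqrt n/r+n^{1/4}r^{3/2})$. The last term dominates for our range of $r$, which proves (13).

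With overwhelming probability $|G_k/k|\le2Ln^{-1/2}$ for all $k\in(n/2,n]$. Then only the observations in the support of $\kappa$ with $|\sigma(0,X_i)|\le CLn^{-1/2}$ contribute to $\Phi(G)$. Their number is $\prec\sqrt n$. Since (13) is uniform in $\nu$ and $s$, the first bound follows for any coupling.

On a flat torus, $\nabla_\theta\sigma(0,x)=\nu$ does not depend on $x$. Hence
$$\Xi(\theta)=\int\phi_0(n\nu\cdot\theta-s)N(s)\,ds,\qquad N(s)=\sum_{i\le n/2}\kappa(X_i)\varphi_r\big(s+n\sigma(0,X_i)\big).$$
Only $|s|\le CL\sqrt n$ matters. Uniformly in this range, $N(s)=N_0+O_\prec(r^{-1/2})$ with $N_0$ independent of $s$, by (T2), a net and the Lipschitz property of $q_0$. The term $N_0$ contributes nothing, as $\int\phi_0=0$. So (13) gives $\Phi(G)\prec\sqrt n\,r^{-1/2}\,n^{1/4}r^{3/2}=n^{3/4}r$.

(iii) For $\theta$ in a fixed small ball, each term of $\Xi(\theta)$ and of $(r/n)\nabla\Xi(\theta)$ is bounded, and is nonzero with probability at most $C\bar r/n$. Both sums have mean $O(\bar r^2/n)$, because $\int\phi=\int\phi'=0$ and $q_\theta$ is Lipschitz. By (T2) and a net, $\sup|\Xi|\prec r^{1/2}$ and $\sup|\nabla\Xi|\prec nr^{-1/2}$ on the ball. The ball contains $\theta_k$ and $G_k/k$ for all $k\in(n/2,n]$ w.o.p., and (iii) follows. ∎

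The upper and lower bounds can now be put together.

**Theorem.** *Assume (A). There is a constant $C$ such that the following hold for all large $n$.*

(i) *We have $\pi_n\le n^{-3/8}(\log n)^C$.*

(ii) *If (B) holds, then $\pi_n\le n^{-5/12}(\log n)^C$.*

(iii) *If (C) holds, then $\pi_n\ge n^{-5/12}(\log n)^{-C}$. If in addition $\mathbf M$ is a flat torus, then $\pi_n\ge n^{-3/8}(\log n)^{-C}$.*

*In (i) and (ii) there is a coupling under which $\sup_{t\le1}|W_t^n-V_t|$ obeys the stated bound with overwhelming probability.*

*Proof.* By Lemma 4 the Proposition applies, with $\beta=1/8$ in general and $\beta=1/12$ under (B). Lemma 5 and (11) then give $\|Y-G\|\prec n^\beta$. Put $V_{k/n}=n^{-1/2}\Sigma^{1/2}G_k$ and interpolate by Brownian bridges. Since $W^n_{k/n}=n^{-1/2}\Sigma^{1/2}Y_k$, we obtain
$$\sup_{t\le1}|W_t^n-V_t|\prec n^{\beta-1/2}.$$
This proves (i), (ii) and the last assertion.

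For (iii), take any coupling and put $G_k=n^{1/2}\Sigma^{-1/2}V_{k/n}$. Choose $r=n^{1/6}L^{-C_3}$, or $r=n^{1/4}L^{-C_3}$ on a flat torus. For large $C_3$, Lemma 6(ii) and the bound $|\Phi|\le Cn^2$ give $\mathrm E|\Phi(G)|=o(n)$. Parts (i) and (iii) of that lemma then show that, for every $\Delta>0$,
$$cn\le\mathrm E|\Phi(Y)-\Phi(G)|\le L^{C_4}n\big\{r^{-1/2}\Delta+r^{1/2}\,\mathrm P(\|Y-G\|>\Delta)\big\}+o(1).$$
With $\Delta=r^{1/2}L^{-C_4-1}$, this yields
$$\mathrm P(\|Y-G\|>\Delta)\ge r^{-1/2}L^{-C_4-1}\ge\Delta/\sqrt n.$$
Hence $\pi_n\ge c\Delta/\sqrt n$, which is the required bound in both cases. ∎

**Corollary.** *Let $X_1$ have a positive $C^3$ density on one of the spaces below, with a unique Fréchet mean and nonsingular $H$. Then $n^{-\alpha}(\log n)^{-C}\le\pi_n\le n^{-\alpha}(\log n)^C$ for large $n$, where*
$$\alpha=\begin{cases}1/2&\text{on }S^d,\ d\ge2,\\ 5/12&\text{on }\mathbb{RP}^d,\ d\ge2,\text{ including }SO(3),\\ 3/8&\text{on flat tori, including the circle.}\end{cases}$$

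*Proof.* Let $p$ be the density. For $x$ near $\mu$, choose isometries $T_x$, depending smoothly on $x$, with $T_x\mu=x$. Then $F(x)=\frac12\int\rho(\mu,y)^2p(T_xy)\,dy$ is $C^3$. The existence of a density makes $\Gamma$ nonsingular, so (A) holds.

On a flat torus, (C) holds at an interior point of a facet of the Voronoi cell. Parts (i) and (iii) of the Theorem apply.

On $\mathbb{RP}^d$, condition (C) holds at every cut point of $\mu$. Off the cut locus, the Hessian of $\frac12\rho^2$ has eigenvalues $1$ and $\rho\cot\rho$, which lie in $[0,1]$. Represent points by unit vectors, with $x'=x\cos\eta+e\sin\eta$, $e\perp x$ and $\eta=\rho(x,x')$. The event in (B) implies
$$|x\cdot X_1|\le r,\qquad|e\cdot X_1|\le2r/\sin\eta.$$
Its probability is therefore at most $Cr$, and at most $Cr^2/\eta$ when $\sin\eta\ge4r$. So (B) holds, and parts (ii) and (iii) apply.

On $S^d$, the same formula for the Hessian gives $|v(\theta,x)|\le C\min\{1,|\theta|/\rho(x,-\mu)\}$. For $d\ge2$ it follows that $\mathrm E|v(\theta,X_1)|^2\le C|\theta|^2\log(2/|\theta|)$ when $|\theta|\le1$. By (T2), a net and Lemma 1, $R_k(\theta)\prec1+\sqrt k\,|\theta|$ simultaneously for all $\theta$. Lemma 5 gives $\|Y-S\|\prec1$, and (T4) gives the upper bound. The lower bound $\pi_n\ge cn^{-1/2}$ holds because $W^n$ vanishes on $[0,1/n)$. ∎

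Densities satisfying these hypotheses exist on each of the spaces. One may mix a smooth density supported in a small ball with the uniform density, since the latter adds only a constant to $F$.

It is instructive to compare the two flat and curved cases informally. At scale $r$, the cut loci displace $Y$ by about $r^{1/2}$. The path carries information of order $n/r^3$ about them at that scale, and a coupling can hide the displacement until this exceeds the number of unknowns. There are about $\sqrt n/r$ unknowns when the cut loci are parallel, and about $\sqrt n$ when they are in general position. This gives $r=n^{1/4}$ and $r=n^{1/6}$, respectively. Under (A) and (C) the Theorem confines the exponent to $[3/8,5/12]$, and both ends are attained. We have not determined which intermediate values occur, or the correct powers of the logarithm.

## References

[1] Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

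[2] Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds. II. *Ann. Statist.* **33** 1225–1259.

[3] Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* **47** 1288–1320.

[4] Deheuvels, P. (1997). Strong laws for local quantile processes. *Ann. Probab.* **25** 2007–2054.

[5] Deheuvels, P. (2000). Strong approximation of quantile processes by iterated Kiefer processes. *Ann. Probab.* **28** 909–945.

[6] Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* **47** 3360–3381.

[7] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[8] Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* **67** 177–193.

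[9] Hotz, T., Le, H. and Wood, A. T. A. (2024). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields* **189** 1219–1246.

[10] Kendall, W. S. and Le, H. (2011). Limit theorems for empirical Fréchet means of independent and non-identically distributed manifold-valued random variables. *Braz. J. Probab. Stat.* **25** 323–352.

[11] Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

[12] Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

[13] Le, H. (2015). A diffusion process associated with Fréchet means. *Ann. Appl. Probab.* **25** 3033–3046.

[14] Le, H. and Barden, D. (2014). On the measure of the cut locus of a Fréchet mean. *Bull. Lond. Math. Soc.* **46** 698–708.

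[15] Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* **24** 857–866.

[16] Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means. arXiv:2610.28301.

[17] Wu, C. and Robert, C. P. (2020). Coordinate sampler: a non-reversible Gibbs-like MCMC sampler. *Stat. Comput.* **30** 721–730.

[18] Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* **2** 41–108. See also Theorem 2 and Section 3 of arXiv:math/0304373.

[19] Ziezold, H. (1977). On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. *Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, Vol. A, 591–602.
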